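# Infinite-Horizon Sparse Optimal Control with a Quadratic Cost: A Root-of-Unity Criterion for Sparsity and a Logarithmic Law for Generic Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sum of the input 1-norms and a positive definite quadratic cost is minimized over the infinite horizon, for a stabilizable discrete-time linear plant with an invertible system matrix and bounded inputs. Sparsity of the optimal input is shown to be governed by the arithmetic of the eigenvalues on the unit circle. One finite horizon gives the exact solution for all small initial states if and only if there is no such eigenvalue. The fraction of time in which the input is nonzero tends to zero, for all weights and feasible initial states, if and only if no eigenvalue is a root of unity.

The main result concerns plants whose unit-circle eigenvalues are simple, nonreal, and controllable from each input. For almost every choice of their frequencies, every optimal input has at most $(\log N)^{1+o(1)}$ nonzero values before time $N$. For a single input and almost every feasible initial state, this order is attained unless the input has finite support. If all eigenvalues of such a plant are on the unit circle, finite support occurs only for the zero initial state.

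## 1. Introduction

A standard way to let an actuator rest is to add the 1-norm of the input to a quadratic objective function. This is the basis of lasso model predictive control [6], and related combinations are used in maximum hands-off control [8]. A regulator runs indefinitely, so the basic question about this method is how often the optimal input is nonzero in the long run.

The known answers concern cases where the input stops altogether. Oishi, Iwata, and Nagahara [9] minimize the sum of the input 1-norms alone. They prove that, without eigenvalues on the unit circle, a finite-horizon subproblem yields an infinite-horizon optimum. If there are such eigenvalues, control action may be postponed at no cost, and they prevent this by an exponentially growing weight. They close by asking whether the approach extends to more general objective functions.

Agrachev and Kazandjian [1] prove finite support for the $L^1$ cost and hyperbolic continuous-time plants, and show by examples that an optimum need not exist otherwise. With a state cost, finite support is known for a class of parabolic equations [4] and for a discounted problem with integrator dynamics [7].

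A positive definite state cost makes postponement expensive and gives a unique optimal input, so one might expect it to restore finite support. It does not, and the input then has to be counted over an infinite time interval. Let $S(N)$ be the number of times $k<N$ at which the optimal input is nonzero. For a stabilizable plant with an invertible matrix $A$ and positive definite quadratic weights, this paper proves the following.

1. A single finite horizon works on a neighborhood of the origin if and only if $A$ has no eigenvalue on the unit circle (Theorem 1).
2. The relation $S(N)=o(N)$ holds for all weights and feasible initial states if and only if no eigenvalue of $A$ is a root of unity (Theorem 2). Jordan blocks and multiple inputs are allowed.
3. Suppose the unit-circle eigenvalues are $d$ simple conjugate pairs, controllable from each input, with frequencies in an explicit set of full measure. Then $S(N)=O(\log N(\log\log N)^3)$. For a single input and almost every feasible initial state, either the input has finite support, or $S(N)$ is at least of order $\log N/\log\log N$. In the latter case the state decays as $k^{-1-2/r+o(1)}$ for an integer $1\le r\le d$ (Theorem 3).

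The reason for the third result is that an oscillator is damped most cheaply at a particular phase, and sampling times only approximate that phase. As the state shrinks, the controller can afford to wait for better approximations, and these occur at roughly geometrically growing times. We are not aware of earlier results on the growth of $S(N)$ for this problem.

Sections 2 and 3 give the problem and its optimality condition. Sections 4 and 5 prove the first two results. Section 6 studies the costate, and Section 7 derives the logarithmic law. Examples and a conclusion follow, and the longer proofs are in the appendices.

We write $|\cdot|$ for the Euclidean norm and $\langle y\rangle$ for the distance from $y\in\mathbb R$ to the nearest integer. The letter $C$ denotes a positive constant that may change between occurrences. It may depend on the plant, the weights, and the trajectory under study, but not on time. The notation $f(k)\lesssim g(k)$ means that $f(k)\le g(k)(\log k)^C$ for all large $k$. "Almost every" refers to Lebesgue measure.

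## 2. Considered Problem

The plant has a state $x(k)\in\mathbb R^n$ and an input $u(k)\in\mathbb R^m$. Throughout, $(A,B)$ is stabilizable and $A$ is invertible. Invertibility always holds for a plant obtained by zero-order-hold sampling. The columns of $B$ are $b_1,\dots,b_m$. For symmetric positive definite $Q$ and $R$, consider

$$
\begin{aligned}
P:\quad&\text{minimize}&&\sum_{k=0}^\infty\Big[\|u(k)\|_1+\tfrac12x(k)^{\mathrm T}Qx(k)+\tfrac12u(k)^{\mathrm T}Ru(k)\Big]\\
&\text{subject to}&&x(k+1)=Ax(k)+Bu(k),\quad \|u(k)\|_\infty\le1\quad(k\ge0),\\
&&&x(0)=\xi .
\end{aligned}
$$

A positive weight on the 1-norm can be absorbed into $Q$ and $R$. Let $V(\xi)$ be the optimal value, and let $\mathcal D=\{\xi:V(\xi)<\infty\}$ be the set of feasible initial states. A finite cost forces $x(k)\to0$. For $\xi\in\mathcal D$ the optimal input is unique by Lemma 1 below, and we put

$$S(N)=\#\{0\le k<N:\ u(k)\ne0\}.$$

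## 3. Optimality Condition

For $p\in\mathbb R^n$, define

$$U(p)=\operatorname*{arg\,min}_{\|u\|_\infty\le1}\Big[\|u\|_1+\tfrac12u^{\mathrm T}Ru+p^{\mathrm T}Bu\Big].$$

The first-order condition for this minimum gives three properties.

- **(U1)** If $\delta u=U(p)-U(p')$, then $-(p-p')^{\mathrm T}B\,\delta u\ge\delta u^{\mathrm T}R\,\delta u$. In particular, $U$ is Lipschitz.
- **(U2)** $U(p)=0$ if and only if $\|B^{\mathrm T}p\|_\infty\le1$.
- **(U3)** Let $\|u\|_\infty<1$. Then $u=U(p)$ if and only if $(Ru+B^{\mathrm T}p)_i$ equals $-\operatorname{sgn}u_i$ when $u_i\ne0$ and lies in $[-1,1]$ when $u_i=0$.

An *extremal* is a sequence $(x,u,p)$ with finite cost and bounded costate $p$ such that

$$x(k+1)=Ax(k)+Bu(k),\quad p(k)=A^{\mathrm T}p(k+1)+Qx(k),\quad u(k)=U(p(k+1)).\tag{1}$$

If $\pi(k)=A^{\mathrm T}\pi(k+1)$ is bounded and $\|B^{\mathrm T}\pi(k)\|_\infty\le1$ for all $k$, then $(0,0,\pi)$ is an extremal. We call it a *free extremal*.

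Write $p=p_{\mathrm c}+p_{\mathrm h}$, where the two terms lie in the spectral subspaces of $A^{\mathrm T}$ for the eigenvalues on and off the unit circle, respectively.

**Lemma 1.**

(a) *The set $\mathcal D$ is an open convex neighborhood of the origin, and $P$ has a unique optimal input for each $\xi\in\mathcal D$.*

(b) *Each $p(0)\in\mathbb R^n$ determines exactly one extremal, and its input is optimal for $\xi=x(0)$. The map $X:p(0)\mapsto x(0)$ is Lipschitz and onto $\mathcal D$. Each compact subset of $\mathcal D$ lies in the image of a bounded set. The map $\Phi:p(0)\mapsto p(1)$ is bi-Lipschitz.*

(c) *The difference of two extremals satisfies, for every $t\ge0$,*

$$\sum_{k\ge t}\big(|\delta x(k)|^2+|\delta u(k)|^2\big)\le C\,\delta p(t)^{\mathrm T}\delta x(t),\tag{2}$$

$$\sum_{k\ge t}|\delta p_{\mathrm h}(k)|^2\le C\Big(|\delta p_{\mathrm h}(t)|^2+\sum_{k\ge t}|\delta x(k)|^2\Big).\tag{3}$$

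*In particular, both left-hand sides are at most $C|\delta p(t)|^2$. These constants depend only on $A,B,Q,R$.*

*Proof.* See Appendix A. □

Comparison with the zero extremal shows that

$$e(k)=|x(k)|+|u(k)|+|p_{\mathrm h}(k)|$$

is square summable along every extremal. Thus only $p_{\mathrm c}$ can keep the input active forever.

## 4. Finite-Horizon Subproblem

Let $F(N)$ be the problem $P$ with the additional constraint $u(k)=0$ for $k\ge N$. This problem is finite-dimensional: $x(N)$ must lie in the stable subspace of $A$, and the remaining cost is a quadratic form in $x(N)$. It is the counterpart of the subproblem in [9].

**Theorem 1.** *If $A$ has no eigenvalue on the unit circle, then for each compact subset of $\mathcal D$ there is $K$ such that all optimal inputs from this set vanish for $k\ge K$. If $A$ has an eigenvalue on the unit circle, no neighborhood of the origin admits such a $K$.*

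*Proof.* In the first case $p=p_{\mathrm h}$. By Lemma 1(c), the sum $G(t)=\sum_{k\ge t}|p(k)|^2$ satisfies

$$G(t)\le C|p(t)|^2=C\big(G(t)-G(t+1)\big).$$

Hence $p(k)\to0$ exponentially, uniformly for bounded $p(0)$. Lemma 1(b) and (U2) give $K$.

Now let $A^{\mathrm T}v=\lambda v$ with $v\ne0$ and $|\lambda|=1$. Stabilizability gives $B^{\mathrm T}v\ne0$. Multiply $v$ by a scalar so that $\pi(k)=\operatorname{Re}(\lambda^{-k}v)$ satisfies $\sup_k\|B^{\mathrm T}\pi(k)\|_\infty=1$. By recurrence of $\lambda^k$, the supremum over every tail is also one.

Suppose $K$ works near the origin. Since $X(\pi(0))=0$, every extremal with $p(0)$ near $\pi(0)$ has zero input from time $K$ on. The map $\Phi^K$ is open by invariance of domain. Hence, for small $\varepsilon>0$, the extremal with initial costate $(1+\varepsilon)\pi(K)$ has identically zero input.

Its state tends to zero, so $v^{\mathrm T}x(0)=0$ and $p(0)^{\mathrm T}x(0)=0$. By (2), its state is identically zero. Its costate is then $(1+\varepsilon)\pi(K+k)$, which contradicts (U2). □

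In the first case, $F(N)$ gives the solution of $P$ for all $N\ge K$. So does its receding-horizon implementation, by uniqueness and the principle of optimality.

## 5. Density of the Optimal Input

An input with infinite support may still be zero almost all the time. The next theorem identifies the plants for which this is guaranteed.

**Theorem 2.**

(a) *If no eigenvalue of $A$ is a root of unity, then $S(N)/N\to0$ for all $Q,R$ and $\xi\in\mathcal D$. If, in addition, the unit-circle eigenvalues are algebraic numbers, then $S(N)=O(N^{1-\varepsilon})$ for some $\varepsilon>0$ depending only on $A$.*

(b) *If an eigenvalue of $A$ is a root of unity, there is a nonempty open set of weights $(Q,R)$ for each of which $\liminf S(N)/N>0$ holds at some initial states arbitrarily close to the origin.*

*Proof.* Part (b) is proved in Appendix B. For (a), let $M$ be the restriction of $A^{-\mathrm T}$ to its unit-circle spectral subspace, with eigenvalues $\mu_1,\dots,\mu_h$ counted with multiplicity. By Theorem 1 we may assume $h\ge1$.

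We use Szemerédi's cube lemma [11]. A subset of $L$ consecutive integers with at least $4L^{1-2^{1-h}}$ elements contains a *cube*

$$\Big\{k_0+\sum_{j\in I}q_j:\ I\subset\{1,\dots,h\}\Big\},\qquad 1\le q_j<L.$$

Indeed, if such a subset $Z$ has $s\ge2$ elements, then $Z\cap(Z-q)$ has at least $s^2/(4L)$ elements for some $q\ge1$. This step can be applied $h$ times.

Fix $L$ and $0<\sigma<1$, and cut time into blocks $[t,t+L)$. Call a block *quiet* if $e(k)\le\sigma$ for $t\le k\le t+L$. At most $C\sigma^{-2}$ blocks are not quiet. In a quiet block, (1) and $\|M^k\|\le C(1+k)^{h-1}$ give

$$p_{\mathrm c}(k+1)=M^{k+1-t}p_{\mathrm c}(t)+O(L^h\sigma).$$

By (U3), whenever $u_i(k)\ne0$ in this block,

$$b_i^{\mathrm T}M^{k+1-t}p_{\mathrm c}(t)=-\operatorname{sgn}u_i(k)+O(L^h\sigma).\tag{4}$$

Suppose $u_i$ has the same nonzero sign on a cube in the block. The Cayley–Hamilton theorem implies $\prod_j(M^{q_j}-\mu_j^{q_j}I)=0$. Multiply this identity by $b_i^{\mathrm T}$ on the left and by $M^{k_0+1-t}p_{\mathrm c}(t)$ on the right, expand it, and use (4). The result is

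$$\prod_j|1-\mu_j^{q_j}|\le CL^h\sigma.$$

Let $\gamma(L)>0$ be the minimum of $|1-\mu_j^q|$ over all $j$ and $1\le q\le L$. If $\sigma$ is a small constant multiple of $(\gamma(L)/L)^h$, the last inequality is impossible. Applying the cube lemma to each input and each sign, we obtain

$$S(N)\le CL\big(L/\gamma(L)\big)^{2h}+8m(N+L)L^{-2^{1-h}},$$

with $C$ independent of $L$. Divide by $N$, let $N\to\infty$, and then let $L\to\infty$. This proves the first assertion.

For an algebraic $\mu$ of modulus one that is not a root of unity, Baker's theorem [2] gives $\tau>0$ such that $|1-\mu^q|\ge(2q)^{-\tau}$ for all $q\ge1$. Taking $L$ to be a small power of $N$ proves the second assertion. □

Example 3 will show that $o(N)$ cannot be improved without an assumption on the frequencies.

## 6. Asymptotic Behavior of the Costate

We first specify the admissible frequencies $\theta\in(\mathbb R/\mathbb Z)^d$. Take a nonempty set $\Lambda\subset\{1,\dots,d\}$ with $r$ elements and a number $\varepsilon\in\{1/2,1/3,\dots\}$. Let $\rho_l=\rho_l(\Lambda,\varepsilon)$ be the least integer $\rho\ge1$ with the following property: for each $y\in\mathbb R^d$, some $0\le k<2^l$ satisfies

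$$\langle k\theta_j-y_j\rangle\le(\rho2^{-l})^{1/r}\quad(j\in\Lambda),\qquad\langle k\theta_j-y_j\rangle\le\varepsilon\quad(j\notin\Lambda).\tag{5}$$

Put $\rho_l=\infty$ if there is no such integer. Since $y$ is arbitrary, any $2^l$ consecutive values of $k$ may be used in (5).

Let $\Theta_d$ consist of those $\theta$ such that, for each $\Lambda$ and $\varepsilon$, there is $l_0\ge2$ with

$$\sum_{l\ge l_0}\frac{\rho_l}{l\log^3l}<\infty,\qquad\inf_{q\ge2}\ q\log^2q\ \max_{j\in\Lambda}\langle q\theta_j\rangle^r>0.\tag{6}$$

**Lemma 2.** *The set $\Theta_d$ has full measure.*

*Proof.* See Appendix C. □

The following is assumed in this section and the next.

**Assumption 1.** The unit-circle eigenvalues of $A$ are the $2d\ge2$ simple eigenvalues $\lambda_j=e^{2\pi\mathrm i\theta_j}$ and $\bar\lambda_j$, where $\theta\in\Theta_d$. The eigenvectors $A^{\mathrm T}v_j=\lambda_jv_j$ satisfy $\beta_{ij}:=b_i^{\mathrm T}v_j\ne0$ for all $i,j$.

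For $m=1$, the last condition follows from stabilizability. Stable and anti-stable modes may also be present.

Normalize $v_j$ by $\beta_{1j}=1$, and choose $w_j$ with $Aw_j=\lambda_jw_j$ and $v_j^{\mathrm T}w_j=1$. The coefficients $c_j(k)=2\lambda_j^kw_j^{\mathrm T}p(k)$ satisfy

$$p_{\mathrm c}(k)=\sum_j\operatorname{Re}\big(c_j(k)\lambda_j^{-k}v_j\big),\qquad c_j(k)-c_j(k+1)=2\lambda_j^kw_j^{\mathrm T}Qx(k).\tag{7}$$

Define the norm $\|c\|_*=\max_i\sum_j|\beta_{ij}c_j|$. Any constant coefficient vector with $\|c\|_*\le1$ defines a free extremal through the first formula in (7).

Call $k\ge1$ a *contact time* if $\|B^{\mathrm T}p(k)\|_\infty\ge1$. By (U2), $u(k-1)\ne0$ only at contact times.

**Lemma 3.** *Along every extremal, $c(k)$ converges to a vector $c^\infty$ with $\|c^\infty\|_*\le1$. Suppose there are infinitely many contact times. Then $\Lambda=\{j:c_j^\infty\ne0\}$ has $r\ge1$ elements. There are $\varepsilon$, $l_0$, a positive integer $H$, and numbers $\bar\rho_l\ge\rho_l(\Lambda,\varepsilon)$ with $\sum_{l\ge l_0}\bar\rho_l/(l\log^3l)<\infty$ such that*

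$$|c(k)-c^\infty|\le CW_l,\qquad e(k)\le C2^{-l/2}W_l\qquad(l\ge l_0,\ k\ge t_l),\tag{8}$$

*where $W_l=(\bar\rho_l2^{-l})^{2/r}$ and $t_l=2^{l+1}H$. The interval $[t_l,t_{l+1})$ contains at most $C\bar\rho_l$ contact times.*

*Proof.* See Appendix D. □

We call $\Lambda$ the *active set*. Suppose now that $m=1$ and that there are infinitely many contact times. Define the *limit phase* $\psi=(\psi_j)_{j\in\Lambda}$ and the phase error $\eta(k)$ by

$$c_j^\infty=|c_j^\infty|e^{2\pi\mathrm i\psi_j},\qquad\eta(k)=\max_{j\in\Lambda}\langle2(k\theta_j-\psi_j)\rangle.$$

At a contact time, (7) and $\sum_j|c_j^\infty|\le1$ give

$$\eta(k)^2\le C\sum_{j\in\Lambda}|c_j^\infty|\big(1-|\cos2\pi(k\theta_j-\psi_j)|\big)\le C\big(|c(k)-c^\infty|+e(k)\big).\tag{9}$$

Since $\bar\rho_l\le Cl\log^3l$, Lemma 3 implies

$$|c(k)-c^\infty|\lesssim k^{-2/r},\qquad e(k)\lesssim k^{-1/2-2/r}.\tag{10}$$

Hence $\eta(k)\lesssim k^{-1/r}$ at contact times. Two contact times $k<k'$ therefore satisfy $\langle2(k'-k)\theta_j\rangle\lesssim k^{-1/r}$ for $j\in\Lambda$. The second condition in (6) then yields, for large $k$,

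$$k'-k\ge k'/(\log k')^C.\tag{11}$$

This is immediate if $k'>2k$, and follows by taking $q=2(k'-k)$ otherwise.

For a lower bound on $S(N)$, we must exclude limit phases that are exceptionally well approximated by $k\theta$. The difficulty is that $\psi$ is selected by the optimization. The next lemma shows that exceptional phases are almost never selected.

**Lemma 4.** *Let $m=1$ and $z_j(k)=\lambda_j^{-k}v_j^{\mathrm T}x(k)$.*

(a) *There are $\kappa_j>0$ and $\ell_j\in\mathbb C^n$ such that, along every extremal, $a_j(k)=c_j(k)-2\lambda_j^k\ell_j^{\mathrm T}x(k)$ satisfies*

$$a_j(k+1)=a_j(k)-2\kappa_j\overline{z_j(k)},\qquad z_j(k+1)=z_j(k)+\lambda_j^{-k-1}u(k).\tag{12}$$

(b) *Fix a nonempty $\Lambda$ and a null set $Z\subset(\mathbb R/\mathbb Z)^\Lambda$. The initial costates whose extremals have infinitely many contact times, active set $\Lambda$, and limit phase in $Z$ form a null set in $\mathbb R^n$.*

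*Proof.* See Appendix E. □

## 7. Logarithmic Law

The preceding lemmas lead to the main theorem.

**Theorem 3.** *Under Assumption 1, the following hold for all positive definite $Q$ and $R$.*

(a) *For every $\xi\in\mathcal D$,*

$$S(N)=O\big(\log N\,(\log\log N)^3\big).$$

(b) *Let $m=1$. For almost every $\xi\in\mathcal D$, either the optimal input has finite support, or there are $C>0$ and $r\in\{1,\dots,d\}$ such that*

$$S(N)\ge\frac{\log N}{C\log\log N}\quad\text{for all large }N,\qquad|x(k)|=k^{-1-2/r+o(1)}.$$

(c) *If all eigenvalues of $A$ are on the unit circle, the optimal input has finite support only for $\xi=0$.*

*Proof.* (a) This is trivial if there are finitely many contact times. Otherwise, Lemma 3 gives

$$S(N)\le C+C\sum_{l_0\le l\le\log_2N}\bar\rho_l\le C\log N\,(\log\log N)^3.$$

(b) By the Borel–Cantelli lemma, almost every $\psi$ satisfies

$$\eta(k)^r\ge\frac1{k\log^2k}\quad\text{for all large }k.\tag{13}$$

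By Lemma 4(b), the extremals with infinite support that violate (13) have initial costates in a null set. The image of this set under the Lipschitz map $X$ is null. We may therefore assume that the support is infinite and that (13) holds.

Call $k$ a *pulse time* if $u(k-1)\ne0$. Since $|a(k)-c(k)|\le Ce(k)$, (10) gives

$$|a(k)-c^\infty|\lesssim k^{-2/r}.\tag{14}$$

At a large pulse time, the term $e(k)$ in (9) is negligible compared with $\eta(k)^2$, by (10) and (13). Thus

$$|a(k)-c^\infty|\ge C^{-1}(k\log^2k)^{-2/r}.\tag{15}$$

Let $k<k'$ be consecutive pulse times. By (12), $z$ is constant on $[k,k'-1]$, and $a$ is affine on $[k,k']$. With $s=\lfloor(k+k')/2\rfloor\ge k'/2$, extrapolation and (14) give

$$|a(k)-c^\infty|\le2|a(s)-c^\infty|+|a(k')-c^\infty|\le(k')^{-2/r}(\log k')^C.$$

Comparison with (15) shows that

$$k'\le k(\log k)^C.\tag{16}$$

The logarithm of the pulse time thus increases by at most $C\log\log k$ at each step. This proves the lower bound on $S(N)$.

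We turn to the state. By (12), the constant value of $|z|$ between pulse times $k<k'$ is at most $C|a(k')-a(k)|/(k'-k)$. Hence (11), (14), and (16) give $|z(k)|\lesssim k^{-1-2/r}$ at all large times. The same bound follows for $u$ from (12). The stable and anti-stable parts of the bounded sequence $x$ are convolutions of $u$ with exponentially decaying kernels, up to an exponentially decaying transient. Therefore $|x(k)|\lesssim k^{-1-2/r}$.

For the opposite bound, take any large $k$, and let $k'$ be the next pulse time. By (15) and (16), $k^{-2/r}\lesssim|a(k')-c^\infty|$. By (14), this distance has at least halved at some later time $k''\le k(\log k)^C$. Summing (12) from $k'$ to $k''$ and applying the Cauchy–Schwarz inequality gives

$$k^{-1-4/r}\lesssim\sum_{s\ge k}|z(s)|^2.\tag{17}$$

On the other hand, apply (2) to our extremal and the free extremal with coefficients $c^\infty$. Together with (10), this gives

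$$\sum_{s\ge k}|z(s)|^2\le C|x(k)|\big(|c(k)-c^\infty|+e(k)\big)\lesssim|x(k)|\,k^{-2/r}.$$

Hence $k^{-1-2/r}\lesssim|x(k)|$.

(c) Suppose $u(t-1)$ is the last nonzero input. Since $A$ is similar to an orthogonal matrix and $x(k)\to0$, the state is zero from time $t$ on. Thus $c(t)=c^\infty$. As $p_{\mathrm h}=0$, we get $\|B^{\mathrm T}p(t)\|_\infty\le\|c^\infty\|_*\le1$, contrary to (U2). A finitely supported optimal input is therefore zero, which forces $\xi=0$. □

**Remark 1.** In the second alternative of (b), the error of the finite-horizon subproblem cannot decay exponentially. Every input of finite cost in $F(N)$ has $z(k)=0$ for $k\ge N$. By strong convexity of the cost and (17), its cost exceeds $V(\xi)$ by at least $N^{-1-4/r}(\log N)^{-C}$ for large $N$. ◇

**Remark 2.** The first half of Theorem 1, Theorem 2(a), and Theorem 3(a) also hold for $R=0$ if $B$ has full column rank. In this case $U$ is set-valued, and (2) follows from $|\delta u(k)|\le C(|\delta x(k)|+|\delta x(k+1)|)$. A nonzero input still requires a contact time. Those proofs use neither the Lipschitz property of $U$ nor the invertibility of $\Phi$. ◇

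## 8. Examples

**Example 1.** The 1-norm may have no effect at all. Take

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad B=\begin{pmatrix}0\\1\end{pmatrix},\quad Q=\begin{pmatrix}4&0\\0&11\end{pmatrix},\quad R=6.$$

The ordinary quadratic regulator has poles $1/2$ and $1/3$. From $\xi=\alpha(4,-2)^{\mathrm T}+\beta(9/4,-3/2)^{\mathrm T}$, it produces $u(k)=\alpha2^{-k}+\beta3^{-k}$.

Let $\alpha,\beta>0$ and $\alpha+\beta<1$. Every input of finite cost satisfies $\sum_k|u(k)|\ge|\xi_2|$, and this input attains equality. It is therefore optimal in $P$. Thus $S(N)=N$ on an open set of initial states. ◇

**Example 2.** Consider the relative motion of a spacecraft near a circular orbit. The sampled in-plane model used in [9] has the eigenvalue one. By Theorem 2(b), a quadratic cost without an exponential weight does not guarantee sparsity for this model.

The out-of-plane motion obeys $\ddot y=-\omega^2y+u$. With sampling period $h$, it has $d=1$ and $\theta=\omega h/2\pi$. For almost every $h$, all positive definite weights, and almost every initial state, Theorem 3 gives

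$$S(N)=(\log N)^{1+o(1)},\qquad|x(k)|=k^{-3+o(1)}.\qquad\Diamond$$

**Example 3.** Let $A$ be the planar rotation by $2\pi\theta$, where $0<\theta<1/2$, and let $B=(1,0)^{\mathrm T}$. Here $\mathcal D=\mathbb R^2$, since a state can be split into small pieces that are steered to zero one after another. Fix $Q$, $R$, $\xi\ne0$, and any positive function $f(N)=o(N)$. We show that some irrational $\theta$ has $S(N)>f(N)$ for infinitely many $N$.

First let $\theta$ be rational, with $A^q=I$. Suppose $u$ vanishes on $[t,t+L)$, where $L\ge q$. The periodic sequence $\pi(k)=(A^{-\mathrm T})^{k-t}p(t)$ is within $C|x(t)|$ of $p(k)$ on $[t,t+q]$. Hence $\sup_k|B^{\mathrm T}\pi(k)|\le1+C|x(t)|$. Dividing $\pi$ by this bound gives a free extremal, and (2) yields $L|x(t)|^2\le C|x(t)|^2$.

If $x(t)=0$, then $t\ge1$ and $|B^{\mathrm T}p(t)|\le1$, so $u(t-1)=0$ and $x(t-1)=0$. Repeating this contradicts $\xi\ne0$. Thus $L\le C$, and the input has positive density.

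Next, each $u(k)$ is continuous in $\theta$. Indeed, truncating an optimal input at a late time and steering to zero in two more steps shows that $V(\xi)$ is upper semicontinuous in $\theta$. Lower semicontinuity of the cost, compactness of the input set, and uniqueness then give continuity of the minimizer.

For each $N_0$, the set of $\theta$ with $S(N)>f(N)$ for some $N\ge N_0$ is therefore open and contains all rationals. Baire's theorem gives the claim. ◇

## 9. Conclusion

With a positive definite quadratic cost, the eigenvalues of a stabilizable plant with invertible $A$ decide what the 1-norm can guarantee. A locally uniform zero-input time exists exactly when no eigenvalue is on the unit circle. Vanishing density for all weights and initial states holds exactly when none is a root of unity. Under Assumption 1, the number of nonzero inputs is at most $(\log N)^{1+o(1)}$. This order is attained for almost every initial state if the plant is also purely oscillatory and has a single input.

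The exact growth of $S(N)$ is left open for Jordan blocks on the unit circle and for inputs that reach only some of the oscillatory modes.

## Appendix A. Proof of Lemma 1

(a) The admissible inputs form a compact set in the product topology. The cost is lower semicontinuous and convex in $(\xi,u)$, and strictly convex in $u$ where finite. Hence $V$ is convex and lower semicontinuous, and the minimizer exists and is unique on $\mathcal D$.

Choose $F$ with $A+BF$ stable. Given $\xi\in\mathcal D$, take $t$ such that its optimal input satisfies $\|u(k)\|_\infty\le1/2$ for $k\ge t$. Adding $F(A+BF)^{k-t}A^t\zeta$ for $k\ge t$ gives an admissible input of finite cost from $\xi+\zeta$, for all small $\zeta$. Thus $\mathcal D$ is open, and clearly $0\in\mathcal D$.

(c) By (1) and (U1),

$$\delta p(k)^{\mathrm T}\delta x(k)-\delta p(k+1)^{\mathrm T}\delta x(k+1)\ge\delta x(k)^{\mathrm T}Q\,\delta x(k)+\delta u(k)^{\mathrm T}R\,\delta u(k).$$

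Summation gives (2), because $\delta p$ is bounded and $\delta x\to0$. In particular, $|\delta x(t)|\le C|\delta p(t)|$.

For (3), solve the costate equation forward from $t$ on the anti-stable subspace of $A^{\mathrm T}$. On the stable subspace, solve it backward from infinity, using boundedness. Both solutions involve exponentially decaying kernels, and Young's convolution inequality gives (3).

(b) On the open set $\mathcal D$, the convex function $V$ is continuous, and its subdifferential is nonempty and locally bounded. Given $\xi\in\mathcal D$, take its optimal trajectory and any $p(0)\in\partial V(\xi)$. If $p(k)\in\partial V(x(k))$, the principle of optimality shows that $(x(k),u(k))$ minimizes

$$\|u\|_1+\tfrac12x^{\mathrm T}Qx+\tfrac12u^{\mathrm T}Ru+V(Ax+Bu)-p(k)^{\mathrm T}x$$

over $x\in\mathbb R^n$ and $\|u\|_\infty\le1$. Since $V$ is continuous at $x(k+1)$, the subdifferential sum and chain rules [10, Section 23] give $p(k+1)\in\partial V(x(k+1))$ satisfying (1). This costate is bounded because $x(k)\to0$.

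Every $p(0)$ belongs to some $\partial V(\xi)$, since $V(\xi)-p(0)^{\mathrm T}\xi$ is lower semicontinuous and coercive. By (2) and the invertibility of $A$, the extremal is determined by $p(0)$, and $X$ is Lipschitz. The other assertions about $X$ follow from the construction and the local boundedness of $\partial V$. Finally,

$$p(1)=A^{-\mathrm T}\big[p(0)-QX(p(0))\big],$$

$$p(0)=A^{\mathrm T}p(1)+QA^{-1}\big[X(p(1))-BU(p(1))\big].$$

Both right-hand sides are Lipschitz, so $\Phi$ is bi-Lipschitz.

## Appendix B. Proof of Theorem 2(b)

Let $A^{\mathrm T}v=\lambda v$ and $\lambda^q=1$. Normalize $v$ so that $|b_i^{\mathrm T}v|\le1$ for all $i$ and $b_i^{\mathrm T}v=1$ for some $i$. Take $v$ real if $\lambda$ is real. Put

$$\pi(k)=\operatorname{Re}(\lambda^{-k}v),\qquad g_i(k)=\lambda^{-k-1}b_i^{\mathrm T}v,\qquad I_k=\{i:g_i(k)=\pm1\}.$$

These are $q$-periodic, and $I_{q-1}\ne\emptyset$. Consider the periodic linear system

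$$x(k+1)=Ax(k)+Bu(k),\qquad\tilde p(k)=A^{\mathrm T}\tilde p(k+1)+Qx(k),$$

$$\big(Ru(k)+B^{\mathrm T}\tilde p(k+1)\big)_i=0\quad(i\in I_k),\qquad u_i(k)=0\quad(i\notin I_k).$$

Its transition matrix $\mathcal M$ over one period depends continuously on $(Q,R)$.

First take $R=I$ and the semidefinite weight $Q=\kappa\operatorname{Re}(v\bar v^{\mathrm T})$ with $\kappa>0$. Let $\mathcal V$ be the span of $\operatorname{Re}v$ and $\operatorname{Im}v$. The subspaces

$$\{\tilde p=0,\ v^{\mathrm T}x=0\}\subset\{\tilde p\in\mathcal V\}$$

are invariant. On the first, the eigenvalues of $\mathcal M$ are eigenvalues of $A^q$. On the quotient by the second, they are eigenvalues of $A^{-q}$.

On the quotient of the second by the first, use the coordinates $z,s$ defined by $z(k)=\lambda^{-k}v^{\mathrm T}x(k)$ and $\tilde p(k)=\operatorname{Re}(\overline{s(k)}\lambda^{-k}v)$. They are taken real if $\lambda$ is real. Then $u_i(k)=-g_i(k)\operatorname{Re}s(k+1)$ for $i\in I_k$, and

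$$z(k)=z(k+1)+(\#I_k)\operatorname{Re}s(k+1),\qquad s(k)=s(k+1)+\kappa z(k).$$

The imaginary parts contribute only the eigenvalue one. On the real parts, the backward transition over a period is a $2\times2$ matrix with positive entries and determinant one. Its Perron eigenvalue is $1/\mu$ with $0<\mu<1$, and the corresponding solution has $z(k),s(k)>0$ throughout.

Moreover, $\mu\to1$ as $\kappa\to0$. We can thus choose $\kappa$ so that $\mu$ is not an eigenvalue of $A^q$ or $A^{-q}$. Then $\mu$ is a simple eigenvalue of $\mathcal M$, and it has an exponentially decaying solution with

$$g_i(k)u_i(k)<0\qquad(i\in I_k,\ k\ge0).$$

The simple eigenvalue persists for nearby $(Q,R)$. So do these strict inequalities, which need only be checked over one period. The nearby positive definite weights form a nonempty open set.

For such weights and small $\varepsilon>0$, the sequence $(\varepsilon x,\varepsilon u,\pi+\varepsilon\tilde p)$ is an extremal. Indeed, for $i\in I_k$, the quantity in (U3) equals $g_i(k)=-\operatorname{sgn}u_i(k)$. For $i\notin I_k$, it equals $\operatorname{Re}g_i(k)+O(\varepsilon)$, which lies in $[-1,1]$ by periodicity. By Lemma 1 the input $\varepsilon u$ is optimal, and it is nonzero at least once in every period.

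## Appendix C. Proof of Lemma 2

There are countably many pairs $(\Lambda,\varepsilon)$, so fix one. The second condition in (6) holds almost everywhere by the Borel–Cantelli lemma.

For the first, let $L=2^l$ and $1\le\rho\le L$. Let $Y$ be the box centered at zero with side lengths $(\rho/L)^{1/r}$ in the directions of $\Lambda$ and $\varepsilon$ in the others. Put $G_\theta=\bigcup_{0\le k<L/2}(k\theta+Y)$.

For independent uniform $\theta$ and $y$, the points $y-k\theta$ are uniform and pairwise independent. Chebyshev's inequality gives $\Pr(y\notin G_\theta)\le2\varepsilon^{r-d}/\rho$. By Markov's inequality, $G_\theta$ has measure greater than $1/2$ except with probability $C/\rho$. In that case $G_\theta$ meets $y-G_\theta$ for every $y$, which implies (5). Thus

$$\Pr(\rho_l>\rho)\le C/\rho.$$

It follows that, almost surely, $\rho_l\le l^2$ for all large $l$. Also, $\min(\rho_l,l^2)$ has expectation at most $C\log l$. Hence $\sum_l\min(\rho_l,l^2)/(l\log^3l)$ has finite expectation, and the first condition follows.

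## Appendix D. Proof of Lemma 3

**Step 1: an inequality for the remaining energy.** Put

$$E(t)=\sum_{k\ge t}e(k)^2,\qquad D(s)=\max(\|c(s)\|_*-1,\,0).$$

Compare the extremal, from time $s$ on, with the free extremal whose coefficients are $c(s)/\max(1,\|c(s)\|_*)$. Then (2) and (3) give

$$E(s)\le Ce(s)\big(e(s)+D(s)\big).\tag{18}$$

For the moment, let $\Lambda$ and $\varepsilon$ be arbitrary, and let $l$ satisfy $\rho_l<\infty$. The constants in Steps 1 and 2 up to (21) do not depend on these choices. Write $L=2^l$, and let $h_j$ be the bounds in (5) with $\rho=\rho_l$. For $t\ge0$, put

$$\Delta=\sum_{k=t}^{t+L}e(k)^2,\qquad\omega=\sup_{k\ge t}\sum_jh_j^2|c_j(k)|.$$

Choose $s\in[t,t+L]$ with $e(s)^2\le\Delta/L$, and choose $i$ attaining the maximum in $\|c(s)\|_*$. By (5), some $k\in[t+1,t+L]$ satisfies

$$\sum_j\operatorname{Re}\big(\beta_{ij}c_j(s)\lambda_j^{-k}\big)\ge\|c(s)\|_*-C\omega.$$

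We have $|c(k)-c(s)|\le C\sqrt{L\Delta}$ by (7), and $|p_{\mathrm h}(k)|\le\sqrt\Delta$. Moreover,

$$b_i^{\mathrm T}p(k)\le1+C|u(k-1)|\le1+C\sqrt\Delta.$$

Here the first inequality follows from (U3) if the input is unsaturated, and from boundedness of $p$ otherwise. Combining these estimates gives

$$D(s)\le C\big(\sqrt{L\Delta}+\omega\big).\tag{19}$$

By (18),

$$E(t+2L)\le E(s)\le C\Delta+\omega^2/L\le C\big(E(t)-E(t+2L)\big)+\omega^2/L.$$

Moving the term $CE(t+2L)$ to the left, as in Widman's hole-filling argument [12], we obtain $\gamma<1$ such that

$$E(t+2L)\le\gamma E(t)+\omega^2/L.\tag{20}$$

**Step 2: convergence.** Choose $H$ with $2\gamma^H\le1/256$. Put

$$t_l=2^{l+1}H,\qquad y_l=\sqrt{t_lE(t_l)},\qquad Y_l=\sum_{l'\ge l}y_{l'},$$

and let $\omega_l$ be the value of $\omega$ at $t=t_l$. Applying (20) $H$ times gives

$$y_{l+1}\le y_l/16+C\omega_l.\tag{21}$$

By the Cauchy–Schwarz inequality, $\sum_{k\ge t_l}e(k)\le Y_l$.

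First use $\Lambda=\{1,\dots,d\}$. By (6), $\omega_l\le C(\rho_l2^{-l})^{2/d}\le C2^{-l/d}$ for large $l$. Hence

$$y_l\le C2^{-l/d}.\tag{22}$$

By (7), $c(k)$ converges, with $|c(k)-c^\infty|\le CY_l$ for $k\ge t_l$. Letting $l\to\infty$ in (19) with $t=t_l$ shows that $\|c^\infty\|_*\le1$. If $c^\infty=0$, then $p(k)\to0$, and there are finitely many contact times.

**Step 3: the sharp rate.** Now let $\Lambda$ be the active set. For $j\notin\Lambda$ and $k\ge t_l$, we have $|c_j(k)|\le CY_l$. For a value of $\varepsilon$ to be fixed below, take $l_0$ from (6) and define

$$\bar\rho_l=\sum_{l'\ge l_0}2^{-|l-l'|/2}\rho_{l'}\qquad(l\ge l_0).$$

Then $\bar\rho_l\ge\rho_l$, and exchanging sums shows that $\sum_l\bar\rho_l/(l\log^3l)<\infty$. Inequality (21) becomes

$$y_{l+1}\le y_l/16+CW_l+C\varepsilon^2Y_l,$$

where $C$ is independent of $\varepsilon$.

Since $2^{-1/2}\le\bar\rho_{l+1}/\bar\rho_l\le2^{1/2}$, we have $1/8\le W_{l+1}/W_l\le2^{-1/d}$. The same ratio bounds hold for $W_l^\sigma=W_l+\sigma2^{-l/d}$ with $\sigma>0$. By (22), $M_\sigma=\sup_{l\ge l_0}y_l/W_l^\sigma$ is finite. Also, $Y_l\le M_\sigma W_l^\sigma/(1-2^{-1/d})$. Hence

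$$y_{l+1}/W_{l+1}^\sigma\le M_\sigma/2+C+C\varepsilon^2M_\sigma,$$

with $C$ independent of $\varepsilon$ and $\sigma$. Fix $\varepsilon$ so that $C\varepsilon^2\le1/4$. Then $M_\sigma\le\max(y_{l_0}/W_{l_0},4C)$. Letting $\sigma\to0$ gives $y_l\le Y_l\le CW_l$. Since $e(k)\le y_l/\sqrt{t_l}$ for $k\ge t_l$, this proves (8).

**Step 4: counting.** Let $k\in[t_l,t_{l+1})$ satisfy $|b_i^{\mathrm T}p(k)|\ge1$, and put $2\pi\psi_{ij}=\arg(\beta_{ij}c_j^\infty)$ for $j\in\Lambda$. By (7), (8), and $\|c^\infty\|_*\le1$,

$$\sum_{j\in\Lambda}|\beta_{ij}c_j^\infty|\big(1-|\cos2\pi(k\theta_j-\psi_{ij})|\big)\le CW_l.$$

Thus, at every contact time in this interval, $(k\theta_j)_{j\in\Lambda}$ lies in one of $m2^r$ boxes of half-width $h=C\sqrt{W_l}$. We may assume $h\ge(\rho_l2^{-l})^{1/r}$.

Suppose one of these boxes is visited $\nu$ times during $[t_l,t_{l+1})$. By (5), a time shift smaller than $2^l$ moves all these visits into any prescribed box of half-width $2h$. If $h\le1/5$, the torus contains $\lfloor1/(5h)\rfloor^r$ disjoint boxes of that size. Therefore

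$$\nu\lfloor1/(5h)\rfloor^r\le t_l+2^l,$$

and $\nu\le C2^lh^r\le C\bar\rho_l$. This last bound is trivial if $h>1/5$.

## Appendix E. Proof of Lemma 4

(a) Put $\kappa_j=w_j^{\mathrm T}Q\bar w_j>0$. The row vector $w_j^{\mathrm T}Q-\kappa_j\bar v_j^{\mathrm T}$ annihilates $\bar w_j$, which spans the kernel of $I-\lambda_jA$. It therefore equals $\ell_j^{\mathrm T}(I-\lambda_jA)$ for some $\ell_j$. Adding a multiple of $\bar v_j$ to $\ell_j$, we can arrange $\ell_j^{\mathrm T}B=0$. Then

$$\lambda_j^k\ell_j^{\mathrm T}x(k)-\lambda_j^{k+1}\ell_j^{\mathrm T}x(k+1)=\lambda_j^kw_j^{\mathrm T}Qx(k)-\kappa_j\overline{z_j(k)}.$$

Together with (7), this gives the first equation of (12). The second follows from $v_j^{\mathrm T}B=1$.

(b) **Step 1: a Lipschitz bound uniform in time.** This step is a variant of the contraction property of second-order monotone evolution equations [3]. For two extremals, put $\Omega(k)=\sum_j|\delta a_j(k)|^2/(4\kappa_j)$. By (12),

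$$\Omega(k+1)-\Omega(k)=-\sum_j\operatorname{Re}(\delta a_j\,\delta z_j)+\sum_j\kappa_j|\delta z_j|^2,$$

where the right-hand side is evaluated at $k$. By (7),

$$\sum_j\operatorname{Re}(\delta a_j\,\delta z_j)=\delta p^{\mathrm T}\delta x-\delta p_{\mathrm h}^{\mathrm T}\delta x+O(|\delta x|^2).$$

Since $\delta p^{\mathrm T}\delta x\ge0$ by (2), the increment of $\Omega$ is at most $C(|\delta x|^2+|\delta p_{\mathrm h}|^2)$. Lemma 1(c) now gives

$$|\delta a(k)|\le C|\delta p(t)|\qquad(k\ge t),\tag{23}$$

with $C$ depending only on $A,B,Q,R$. In particular, the maps $p(0)\mapsto a(k)$ are uniformly Lipschitz, and so is their limit $p(0)\mapsto c^\infty$.

**Step 2: the linearized phase converges.** Let $G$ be the Borel set of initial costates with infinitely many contact times and active set $\Lambda$. By Rademacher's theorem, $c^\infty$ and all $x(k),u(k),p(k)$ are differentiable functions of $p(0)$ at almost every point of $G$. Fix such a point, and let a dot denote the derivative in a direction $\dot p(0)$. The equations (12) and the bound (23) pass to derivatives.

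List the contact times as $k_1<k_2<\cdots$, and let $t$ be a large one. If $k$ is not a contact time, then $u(k-1)=0$ for all nearby initial costates, so $\dot u(k-1)=0$. Thus $\dot z$ is constant on each interval $[k_\nu,k_{\nu+1})$. By (12), (23), and (11),

$$|\dot z(k_\nu)|\le\frac{C|\dot p(t)|}{k_{\nu+1}-k_\nu}\le\frac{(\log k_{\nu+1})^C}{k_{\nu+1}}|\dot p(t)|\qquad(k_\nu\ge t).\tag{24}$$

It follows that $\dot z(k)\to0$, that $|\dot u(k_\nu-1)|\le|\dot p(t)|(\log k_\nu)^C/k_\nu$ for $k_\nu>t$, and that

$$\dot z_j(k)=-\sum_{k_\nu>k}\lambda_j^{-k_\nu}\dot u(k_\nu-1).$$

For $j\in\Lambda$, put $\sigma_j(k)=\operatorname{Im}(e^{-2\pi\mathrm i\psi_j}\dot a_j(k))$. Then

$$\sigma_j(k+1)-\sigma_j(k)=2\kappa_j\sum_{k_\nu>k}\sin\big(2\pi(k_\nu\theta_j-\psi_j)\big)\,\dot u(k_\nu-1).$$

The sine is at most $\pi\eta(k_\nu)\lesssim k_\nu^{-1/r}$ in magnitude. Summing over $k$ gives

$$\sum_{k\ge t}|\sigma(k+1)-\sigma(k)|\le|\dot p(t)|\sum_{k_\nu>t}k_\nu^{-1/r}(\log k_\nu)^C=o(1)\,|\dot p(t)|\tag{25}$$

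as $t\to\infty$. The last series converges by the count of contact times in Lemma 3. Hence $\sigma(k)$ has a limit $\sigma(\infty)\in\mathbb R^\Lambda$, which is linear in $\dot p(0)$.

**Step 3: this linear map is onto.** Since $\Phi^t$ is bi-Lipschitz, its derivative is invertible, and we may prescribe $\dot p(t)$. Given $s\in\mathbb R^\Lambda$, choose

$$\dot p_{\mathrm h}(t)=0,\qquad\dot c_j(t)=\mathrm is_je^{2\pi\mathrm i\psi_j}\quad(j\in\Lambda),\qquad\dot c_j(t)=0\quad(j\notin\Lambda).$$

Then $|\dot p(t)|\le C|s|$. By (2) and (24),

$$|\dot x(t)|^2\le C\dot p(t)^{\mathrm T}\dot x(t)=C\sum_j\operatorname{Re}\big(\dot c_j(t)\dot z_j(t)\big)=o(1)|s|^2.$$

Thus $|\sigma(t)-s|=o(1)|s|$, and (25) gives $|\sigma(\infty)-s|=o(1)|s|$. For a sufficiently large contact time $t$, the map $s\mapsto\sigma(\infty)$ is therefore invertible.

**Step 4: conclusion.** The uniformly Lipschitz maps $a(k)$ converge locally uniformly to $c^\infty$. Their partial derivatives hence converge weak-* in $L^\infty$ to those of $c^\infty$. This convergence is preserved when we multiply by the bounded function $\mathbf 1_Ge^{-2\pi\mathrm i\psi_j}$ and take imaginary parts. By Step 2, the resulting functions also converge boundedly almost everywhere. The two limits agree, so

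$$\sigma_j(\infty)=\operatorname{Im}\big(e^{-2\pi\mathrm i\psi_j}\dot c_j^\infty\big)=2\pi|c_j^\infty|\,\dot\psi_j$$

almost everywhere on $G$.

The map $p(0)\mapsto\psi$ is locally Lipschitz on the open set where $c_j^\infty\ne0$ for all $j\in\Lambda$. By Step 3, its derivative has rank $r$ almost everywhere on $G$, so its $r$-dimensional Jacobian $\operatorname{Jac}\psi$ is positive there. We may take $Z$ to be Borel. The coarea formula [5, Chapter 3] gives

$$\int_{G\cap\psi^{-1}(Z)}\operatorname{Jac}\psi\ \mathrm dp(0)=\int_Z\mathcal H^{n-r}\big(G\cap\psi^{-1}(y)\big)\,\mathrm dy=0,$$

where $\mathcal H^{n-r}$ is Hausdorff measure. Hence $G\cap\psi^{-1}(Z)$ is null.
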